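\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\BR}{\mathrm{BR}_\beta}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\stag}{\mathbf{1}}
\newcommand{\hare}{\mathbf{2}}
\newcommand{\Cost}{\mathcal{C}^N}
\newcommand{\Lcost}{\bar{\mathcal{C}}}

\title{Entropic Risk-Sensitive Equilibrium Selection in Simultaneously Played Coordination Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study long-run equilibrium selection when a population plays $n$ unrelated coordination games at once and evaluates the total payoff by the entropic risk measure with parameter $\beta$. This measure is additive over independent risks, which suggests that each game is decided as if it were played alone. We show instead that playing many games together amplifies an arbitrarily weak risk attitude until it overturns risk dominance. For $n$ copies of a stag hunt under \emph{best response with mutations}, we find the exact stochastically stable set for every $\beta>0$ other than a single cutoff. The cutoff solves $x^*_\beta+x^*_{n\beta}=1$, where $x^*_\beta$ is the best-response threshold of one game. Beyond it, the \emph{payoff-dominant equilibrium} is played in all games, or in all but an explicit number that does not depend on $n$. For stag hunts with the classical payoff order, every $\beta<0$ uniquely selects the \emph{maximin equilibrium} once $n$ is large. We then extend the analysis to heterogeneous games with any number of actions, and to protocols that include \emph{logit choice} and independent mistakes across games. There, the sign of $\beta$ decides all but a bounded number of the games, under a margin condition for each sign.
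\end{abstract}

\noindent\textbf{Keywords:} Risk Sensitivity, Stochastic Stability, Composite Games, Equilibrium Selection

\section{Introduction}

The members of a population usually have to coordinate on many things at once, such as several technical standards or the separate tasks of a joint project. Evolutionary game theory mostly treats these problems one at a time. Its basic prediction for a $2\times2$ coordination game is that noisy best responses select the \emph{risk-dominant} equilibrium \cite{HS,KMR,Young,Blume}. This prediction depends on the agents' attitude to the uncertainty of random matching \cite{SawaWu,NaxNewton}. Mohammadi, Gao, and Zhang \cite{MGZ} recently described the dependence for the entropic risk measure (ERM) with parameter $\beta$. In a stag hunt, the payoff-dominant equilibrium is selected above a cutoff value of $\beta$, and the maximin equilibrium is selected below it. In particular, a sufficiently weak risk attitude does not change the classical prediction.

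The ERM appears to justify studying games one at a time, because it is \emph{additive} over independent risks. Indeed, mixtures of ERMs are essentially the only monotone statistics with this property \cite{MPST}. If behavior in several games is independent across the population, an ERM agent responds to each game as if the others did not exist. This leads to our question: \emph{does a population that plays several unrelated games at once select the same equilibria as it would in each game separately?} To answer it, we apply the dynamics of \cite{MGZ} to the \emph{composite game}, in which matched agents play all $n$ games and receive the sum of the payoffs.

The answer is no, and the difference persists for risk attitudes arbitrarily close to neutral. Consider a stag hunt with payoffs $a>c>d>b$, and fix $\beta$. For large $n$, the population selects the payoff-dominant equilibrium in every game if $\beta>0$, the risk-dominant equilibrium if $\beta=0$, and the maximin equilibrium if $\beta<0$. The reason is that transitions between equilibria pass through \emph{correlated} states. A few mutants deviate in many games together, and the ERM can give them a weight that is exponential in the number of these games.

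More precisely, for risk-seeking agents and any stag hunt, Theorem~\ref{thm:seeking} gives the exact stochastically stable set under best response with mutations. The one-game criterion $x^*_\beta<\frac12$ becomes $x^*_\beta+x^*_{n\beta}<1$, so the risk sensitivity needed to overturn risk dominance is of order $1/n$. For risk-averse agents and $c\ge d$, Theorem~\ref{thm:averse} shows that the maximin equilibrium is uniquely selected for large $n$. Theorem~\ref{thm:general} covers heterogeneous $k$-action games, logit choice, and mistakes that are independent across games, at the price of a bounded number of exceptional games. We do not settle risk-averse selection in stag hunts with $c<d$.

The closest earlier result is the $k$-action theorem of \cite[Theorem~11]{MGZ}. It applies to composite games, but requires $|\beta|$ to exceed a threshold that does not decrease with $n$. Mohammadi, Fong, and Zhang \cite{MFZ} allow heterogeneous risk attitudes in a single game, and find that an intervention on risk attitudes needs a minimum intensity to restore efficiency. By comparison, any positive $\beta$ suffices here when enough games are played together. The studies \cite{SawaWu,NaxNewton} also concern a single game, while \cite{CGW} treats deterministic stability with two independent decisions. We take the term composite game from Sandomirskiy, Sung, Tamuz, and Wincelberg \cite{SSTW}. Their \emph{bracketing} axiom asks that a product of solutions be a solution of the composite game, and static equilibria based on the ERM satisfy it. Our results show that stochastic stability based on the ERM does not.

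\section{Preliminaries}

A finite symmetric game with payoff matrix $M$ is a \emph{coordination game} if $M(i,i)>M(j,i)$ for all actions $j\ne i$. Rows index the agent's own action, and every game has at least two actions.

\begin{definition}[Composite game]
Let $M_1,\dots,M_n$ be coordination games with action sets $S_1,\dots,S_n$. Their \emph{composite} has action set $S=S_1\times\dots\times S_n$ and payoffs
\[
\pi(s,w)=\sum_{l=1}^n M_l(s_l,w_l),\qquad s,w\in S.
\]
We write $\dist(s,t)$ for the number of components in which $s$ and $t$ differ.
\end{definition}

The composite is again a coordination game. Our main example is built from the following games.

\begin{definition}[Stag hunt]
A \emph{stag hunt} is a game
\[
M=\begin{pmatrix}a&b\\ c&d\end{pmatrix},\qquad a>\max\{c,d\},\quad b<\min\{c,d\}.
\]
It is \emph{classical} if $c\ge d$. Action $1$, \emph{stag}, is payoff-dominant, and action $2$, \emph{hare}, is maximin. Stag is \emph{risk-dominant} if $a-c>d-b$, and hare is risk-dominant under the reverse inequality.
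\end{definition}

Up to relabeling, stag hunts are exactly the symmetric $2\times2$ coordination games in which selection depends on $\beta$ \cite[Theorems~5 and~6]{MGZ}. For larger games we use two quantitative refinements.

\begin{definition}[Payoff-dominant and saddle actions]
Let $\gamma,\delta>0$, and let $i$ be an action with $M(i,i)-M(j,i)\ge\gamma$ for all $j\ne i$. It is \emph{payoff-dominant with margins $(\gamma,\delta)$} if $M(i,i)-M(j,j)\ge\delta$ for all $j\ne i$. It is a \emph{saddle action with margins $(\gamma,\delta)$} if $M(i,j)-M(i,i)\ge\delta$ for all $j\ne i$.
\end{definition}

A saddle action guarantees its equilibrium payoff, and is therefore the unique maximin action. In a stag hunt, hare is a saddle action exactly when $c>d$.

There is one population of $N$ agents. Its state is a point of $\Delta^N=\Delta\cap\frac1N\mathbb Z^S$, where $\Delta$ is the simplex of distributions on $S$. At the vertex $e_s$, all agents play $s$. Opponents are sampled from the population with replacement.

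\section{Risk-Sensitive Dynamics \& Stochastic Stability}

\subsection{Risk-Sensitive Dynamics in Composite Games}

For $\beta\ne0$, the \emph{ERM-adjusted payoff} of action $s$ at $x\in\Delta$ is
\[
F_{\beta,s}(x)=\frac1\beta\log V_s(x),\qquad V_s(x)=\sum_{w\in S}x_wU(s,w),\qquad U(s,w)=e^{\beta\pi(s,w)}.
\]
For $\beta=0$, it is the expected payoff. Let $\BR(x)$ be the set of maximizing actions. Thus, best responses maximize $V_s(x)$ if $\beta>0$ and minimize it if $\beta<0$. These comparisons are linear in $x$, and $t$ is the unique best response at $e_t$. Hence,
\begin{equation}\label{eq:segment}
t\in\BR(x)\quad\Longrightarrow\quad \BR\bigl((1-y)x+ye_t\bigr)=\{t\}\quad\text{for }0<y\le1.
\end{equation}

In a single stag hunt with risk parameter $\theta$, stag is strictly better than hare exactly when its share exceeds a threshold $x^*_\theta$. The odds of this threshold are
\begin{equation}\label{eq:omega}
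\omega(\theta):=\frac{x^*_\theta}{1-x^*_\theta}=\frac{e^{\theta d}-e^{\theta b}}{e^{\theta a}-e^{\theta c}},\qquad \omega(0)=\frac{d-b}{a-c}.
\end{equation}
By \cite[Lemma~2(II)]{MGZ}, $\omega$ is a continuous, strictly decreasing bijection from $\mathbb R$ onto $(0,\infty)$.

In each period, one uniformly drawn agent revises and chooses $t$ with probability $\sigma^\eta_t(x)>0$, where $\eta>0$ is the noise level. We allow the following class of protocols.

\begin{assumption}\label{ass:cost}
There are costs $\kappa(x,t)$ such that $\sigma^\eta_t(x)e^{\kappa(x,t)/\eta}$ has a finite positive limit as $\eta\to0$. If $t\in\BR(x)$, then $\kappa(x,t)=0$. Otherwise,
\[
\underline\kappa\Bigl(\max_sF_{\beta,s}(x)-F_{\beta,t}(x)\Bigr)\le\kappa(x,t)\le\overline\kappa\bigl(\dist(t,\BR(x))\bigr).
\]
Here $\underline\kappa,\overline\kappa:(0,\infty)\to(0,\infty)$ are nondecreasing, and $\log\overline\kappa(h)=o(h)$ as $h\to\infty$.
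\end{assumption}

Three protocols in this class are of particular interest.
\begin{itemize}
\item Under \emph{best response with mutations} (\texttt{RS-BRM}), the agent chooses a uniform non-best response with probability $e^{-1/\eta}$, if one exists, and a uniform best response otherwise. Here $\underline\kappa=\overline\kappa=1$.
\item Under \emph{independent mistakes} (\texttt{RS-IM}), the agent draws a uniform best response. Each component is then replaced by a uniform other action with probability $e^{-1/\eta}$, independently across components. Here $\underline\kappa=1$ and $\overline\kappa(h)=h$.
\item Under \emph{logit choice} (\texttt{RS-logit}), $\sigma^\eta_t(x)$ is proportional to $e^{F_{\beta,t}(x)/\eta}$. Here $\underline\kappa(z)=z$ and $\overline\kappa(h)=Lh$, where $L$ bounds the payoff range of each $M_l$.
\end{itemize}

\subsection{A Framework for Comparing Equilibria}

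The resulting chain on $\Delta^N$ has a unique stationary distribution $\mu^{N,\eta}$. A state $x$ is \emph{stochastically stable} if $\lim_{\eta\to0}\mu^{N,\eta}(x)>0$, and \emph{uniquely} so if the limit is $1$. As in \cite{MGZ}, we fix the game and $\beta$, and describe these states for all sufficiently large $N$.

The cost of a path is the sum of the costs of its revisions. Let $\Cost(x,x')$ be the least cost of a path from $x$ to $x'$. A \emph{recurrent class} is a closed communicating class of the zero-cost transitions. Every vertex is one. The \emph{stochastic potential} $W^N(K)$ of a recurrent class $K$ is the least weight of a spanning tree on the recurrent classes that is directed toward $K$, with edge weights $\Cost$. By \cite[Theorem~4]{Young}, the stochastically stable states are exactly the members of the classes that minimize $W^N$. We write $W^N(s)$ for $W^N(\{e_s\})$, and $R^N(s)$ for the least cost of reaching another recurrent class from $e_s$.

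For $x,x'\in\Delta$, choose states $x^N\to x$ and $x'^N\to x'$, and set
\[
\Lcost(x,x')=\limsup_{N\to\infty}\frac1N\Cost(x^N,x'^N).
\]
Any two states $y,y'\in\Delta^N$ are joined by $N\|y-y'\|_1/2$ revisions, each of cost at most $\overline\kappa(n)$. Hence, $\Lcost$ is Lipschitz and does not depend on the chosen sequences. It also satisfies the triangle inequality.

The next two lemmas adapt standard radius and tree-surgery arguments; see \cite{Ellison,LevineModica}. Their proofs are in Appendix~\ref{app:deferred}.

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{ass:cost}, the following hold.
\begin{enumerate}
\item[(I)] For each recurrent class $K\ne\{e_t\}$, we have $W^N(t)+R^N(t)\le W^N(K)+\Cost(K,e_t)$.
\item[(II)] If $F_{\beta,t}(x)-F_{\beta,s}(x)\ge z>0$ whenever $s\ne t$ and $x_t\ge1-\varepsilon$, then $R^N(t)\ge\varepsilon N\underline\kappa(z)$.
\item[(III)] If $x'_w\le x_w$ for all $w\ne t$, and $t$ is the unique best response on the segment $[x,x']$, then $\Lcost(x,x')=0$. Also, $\Lcost(x,e_t)=0$ whenever $t\in\BR(x)$.
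\item[(IV)] For all sufficiently large $N$, every stochastically stable state is a vertex.
\end{enumerate}
\end{lemma}

\begin{definition}[Escape odds]
For $\beta\ne0$, the \emph{escape odds} of $s\in S$ are
\begin{equation}\label{eq:rho}
\rho(s)=\min_{(t,w):\ \pi(t,w)>\pi(s,w)}\ \frac{U(s,s)-U(t,s)}{U(t,w)-U(s,w)}>0.
\end{equation}
We set $r(s)=\rho(s)/(1+\rho(s))$, and write $s\to t$ if $(t,w)$ attains the minimum for some $w$.
\end{definition}

In \eqref{eq:rho}, $w$ is the action of the mutants, and $t$ is the response that they provoke. The two need not coincide.

\begin{lemma}\label{lem:edges}
Consider \texttt{RS-BRM} with $\beta\ne0$, and let $\Phi^N=W^N+R^N$. Then $R^N(s)=Nr(s)+o(N)$, and $s\to t$ implies $\Phi^N(t)\le\Phi^N(s)+o(N)$. Consequently, if a chain of arrows leads from $s$ to $t$, then
\begin{equation}\label{eq:chain}
W^N(s)-W^N(t)\ge N\bigl(r(t)-r(s)\bigr)-o(N).
\end{equation}
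If $(t,t)$ attains the minimum in \eqref{eq:rho}, then $R^N(s)=\lceil Nr(s)\rceil$ and $\Phi^N(t)\le\Phi^N(s)$, without error terms.
\end{lemma}

We close this section with the estimate that expresses the amplification. It uses the following assumption.

\begin{assumption}\label{ass:margin}
There is an action $s^*\in S$ such that either $\beta>0$ and every $s^*_l$ is payoff-dominant with margins $(\gamma,\delta)$, or $\beta<0$ and every $s^*_l$ is a saddle action with margins $(\gamma,\delta)$.
\end{assumption}

\begin{lemma}\label{lem:tipping}
Suppose Assumption~\ref{ass:margin} holds, and let $g=1-e^{-|\beta|\gamma}$.
\begin{enumerate}
\item[(I)] If $\dist(s,s^*)=h$ and $e^{-|\beta|\delta h}/g<y\le1$, then $\BR((1-y)e_s+ye_{s^*})=\{s^*\}$.
\item[(II)] If $x_{s^*}\ge1-g/3$, then $F_{\beta,s^*}(x)-F_{\beta,t}(x)\ge g/(2|\beta|)$ for all $t\ne s^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
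Add a constant to each $M_l$ so that $M_l(s^*_l,s^*_l)=0$. Let $t\ne s^*$ and $\varepsilon=e^{-|\beta|\delta h}$.

Suppose first that $\beta>0$. Since $M_l(i,j)\le M_l(j,j)\le0$, we have $U\le1$. Moreover, $U(t,s^*)\le1-g$ and $U(t,s)\le U(s,s)\le\varepsilon$. At the states in (I) and (II), respectively, we obtain
\[
V_t\le y(1-g)+\varepsilon<y\le V_{s^*},\qquad\qquad
\frac{V_t}{V_{s^*}}\le1-g+\frac{1-x_{s^*}}{x_{s^*}}\le1-\frac g2.
\]
Now suppose that $\beta<0$. Then $U(s^*,\cdot)\le1$, $U(s^*,s)\le\varepsilon$, and $U(t,s^*)\ge1/(1-g)\ge1+g$. The corresponding bounds are
\[
V_{s^*}\le y+\varepsilon<y(1+g)\le V_t,\qquad\qquad
\frac{V_{s^*}}{V_t}\le\frac{1-g}{1-g/3}\le1-\frac g2.
\]
In both cases, (II) follows from $-\log(1-g/2)\ge g/2$.
\end{proof}

Thus, the farther an equilibrium is from $s^*$, the \emph{smaller} is the share of mutants that is guaranteed to move the population to $s^*$.

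\section{Identical Stag Hunts}

In this section, the protocol is \texttt{RS-BRM}, and all $n$ components are the same stag hunt. Let $\stag$ and $\hare$ denote stag in every game and hare in every game. Let $h(s)$ be the number of hares in $s$. We begin with a regime in which the games can be studied separately.

\begin{proposition}\label{prop:weak}
Suppose $|\log\omega(\beta)|>(n-1)|\beta|(a-b)$. Then, for all sufficiently large $N$, the unique stochastically stable state is $e_\stag$ if $x^*_\beta<\frac12$, and $e_\hare$ if $x^*_\beta>\frac12$. In particular, for $\beta=0$ and every $n$, a risk-dominant action is selected in all games.
\end{proposition}

\begin{proof}
Let $\Gamma=e^{(n-1)|\beta|(a-b)}$, and suppose $\omega(\beta)<1$. Since $\Gamma\omega(\beta)<1$, we can choose $y<\frac12$ with $y/(1-y)>\Gamma\omega(\beta)$. Let $x_\stag\ge y$, and let $t$ play hare in game $l$. Changing $t_l$ to stag is profitable exactly when the odds of $w_l=1$ exceed $\omega(\beta)$ under the weights $x_w\prod_{j\ne l}e^{\beta M(t_j,w_j)}$. These products differ by a factor of at most $\Gamma$. The odds are therefore at least $y/((1-y)\Gamma)>\omega(\beta)$.

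Hence, $\stag$ is the unique best response whenever $x_\stag\ge y$. It follows that $R^N(\stag)\ge(1-y)N$ and $\Cost(e_s,e_\stag)\le\lceil yN\rceil$ for every $s$. Lemma~\ref{lem:basic}(I) and (IV) give the claim. The case $\omega(\beta)>1$ is symmetric.
\end{proof}

Outside this regime, we need the escape odds of all $2^n$ equilibria.

\begin{proposition}\label{prop:odds}
Let $h=h(s)$ and $m=n-h$. In each formula below, omit the first term if $m=0$ and the second if $h=0$.
\begin{enumerate}
\item[(I)] Let $\beta>0$ and $\chi_+=\max\{1,e^{\beta(c-d)}\}$. Then
\[
\rho(s)=\min\Bigl\{\frac{\chi_+^{-h}}{\omega(\beta)},\ \omega(h\beta)\Bigr\}.
\]
If the first term attains the minimum, then $s\to t$ for every $t$ obtained by changing one stag to hare. If the second does, then $s\to\stag$. When $c\le d$, these arrows are attained with $w=t$.
\item[(II)] Let $\beta<0$, $c\ge d$, and $\chi_-=e^{\beta(b-a)}>1$. Then
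\[
\rho(s)=\min\Bigl\{\frac{\chi_-^{1-m}}{\omega(\beta)},\ \chi_-^{-m}\omega(\beta)\Bigr\}.
\]
If the first term attains the minimum, then $s\to t$ for every $t$ obtained by changing one stag to hare. If the second does, the same holds for changing one hare to stag.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $A,B,C,D$ denote $e^{\beta a},e^{\beta b},e^{\beta c},e^{\beta d}$. Take a minimizer $(t,w)$ in \eqref{eq:rho}, and let $T=\{l:t_l\ne s_l\}$. Suppose $w_l=s_l$ for some $l\in T$. Resetting $t_l$ to $s_l$ then raises the payoff against both $s$ and $w$, which gives an admissible pair with a smaller ratio. Therefore, $w=t$ on $T$.

For any pair with this property, suppose $t$ changes $p$ stags to hare and $q$ hares to stag. The ratio in \eqref{eq:rho} is
\begin{equation}\label{eq:rhopq}
\rho_{p,q}\prod_{l\notin T}e^{\beta(M(s_l,s_l)-M(s_l,w_l))},\qquad
\rho_{p,q}:=\frac{A^pD^q-C^pB^q}{D^pA^q-B^pC^q}.
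\end{equation}
Note that $\rho_{p,0}=1/\omega(p\beta)$ and $\rho_{0,q}=\omega(q\beta)$.

For (I), minimize each factor of the product over $w_l$. A stag contributes $1$ and a hare contributes $1/\chi_+$. When $c\le d$, both values are attained at $w_l=s_l$. It remains to minimize $\chi_+^{q-h}\rho_{p,q}$ over $p\le m$ and $q\le h$, not both zero. Lemma~\ref{lem:mixed} in Appendix~\ref{app:aux} shows that we may take $p=0$ or $q=0$.

Since $\omega$ decreases, $\rho_{p,0}$ is smallest at $p=1$. Next, $\chi_+^q\rho_{0,q}$ decreases in $q$. For $c\le d$, this is again the monotonicity of $\omega$. For $c>d$, it holds because
\[
\chi_+^q\rho_{0,q}=\frac{1-(B/D)^q}{(A/C)^q-1}
\]
is a ratio of a concave function to a convex function, both vanishing at $q=0$ and positive for $q>0$. The candidates are thus $(p,q)=(1,0)$ and $(0,h)$, which proves (I).

For (II), let $u_l=M(s_l,s_l)-M(t_l,s_l)>0$ and $v_l=M(t_l,t_l)-M(s_l,t_l)>0$ for $l\in T$. The ratio in \eqref{eq:rho} satisfies
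\[
\frac{U(s,s)}{U(s,w)}\cdot\frac{e^{|\beta|\sum_Tu_l}-1}{1-e^{-|\beta|\sum_Tv_l}}
\ \ge\ \frac{U(s,s)}{U(s,w)}\cdot\frac{\sum_T(e^{|\beta|u_l}-1)}{\sum_T(1-e^{-|\beta|v_l})}.
\]
The right side is at least the smallest ratio obtained by keeping $w$ and changing a single $l\in T$. Hence, we may take $|T|=1$. In \eqref{eq:rhopq}, the minimal factor is now $1/\chi_-$ for a stag and $1$ for a hare. This proves (II).
\end{proof}

\begin{theorem}[Selection by risk-seeking agents]\label{thm:seeking}
Fix a stag hunt, $\beta>0$, and $n\ge1$. Let $h_\beta<\infty$ be the number of integers $h\ge1$ with $x^*_\beta+x^*_{h\beta}\ge1$. For all sufficiently large $N$, the following hold under \texttt{RS-BRM}.
\begin{enumerate}
\item[(I)] If $x^*_\beta+x^*_{n\beta}>1$, then $e_\hare$ is uniquely stochastically stable.
\item[(II)] If $x^*_\beta+x^*_{n\beta}<1$ and $c>d$, then $e_\stag$ is uniquely stochastically stable.
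\item[(III)] If $x^*_\beta+x^*_{n\beta}<1$ and $c\le d$, then the stochastically stable states are exactly the $e_s$ with $h(s)\le h_\beta$.
\end{enumerate}
The inequality $x^*_\beta+x^*_{n\beta}<1$ holds if and only if $n>h_\beta$.
\end{theorem}

\begin{proof}
The quantities $x^*_\beta+x^*_{h\beta}-1$ and $\omega(\beta)\omega(h\beta)-1$ have the same sign. Since $\omega$ decreases to $0$, the number $h_\beta$ is finite, and for $h\ge1$,
\begin{equation}\label{eq:hbeta}
\omega(h\beta)<1/\omega(\beta)\quad\Longleftrightarrow\quad h>h_\beta.
\end{equation}
This proves the last statement. By Lemma~\ref{lem:basic}(IV), we only need to compare vertices. We use Proposition~\ref{prop:odds}(I) throughout. It gives $\rho(\stag)=1/\omega(\beta)$ and $\rho(\hare)=\omega(n\beta)$.

In case (I), we have $\omega(h\beta)\ge\omega(n\beta)>1/\omega(\beta)$ for all $h\le n$. The first term therefore attains the minimum at each $s\ne\hare$. So a chain of arrows leads from $s$ to $\hare$, and $\rho(s)\le1/\omega(\beta)<\rho(\hare)$. By \eqref{eq:chain}, $W^N(s)>W^N(\hare)$ for large $N$.

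Now suppose $n>h_\beta$. Each $s\ne\stag$ has an arrow to $\stag$ or an arrow that increases $h(s)$. Hence, a chain of arrows leads from $s$ to $\stag$. By \eqref{eq:chain}, $e_s$ is not stochastically stable for large $N$ if $\rho(s)<\rho(\stag)$. By \eqref{eq:hbeta}, this inequality holds whenever $h(s)>h_\beta$, and in particular for $s=\hare$. If $c>d$, then $\chi_+>1$, so it also holds whenever $1\le h(s)<n$. This proves (II).

Finally, let $c\le d$ and $h(s)\le h_\beta$. By \eqref{eq:hbeta}, the first term attains the minimum at every action with at most $h_\beta$ hares. Therefore, $\rho(s)=\rho(\stag)$, and a chain of arrows also leads from $\stag$ to $s$. All arrows in both chains are attained with $w=t$. The exact part of Lemma~\ref{lem:edges} gives $\Phi^N(s)=\Phi^N(\stag)$ and $R^N(s)=R^N(\stag)$. Hence, $W^N(s)=W^N(\stag)$. All other states have been excluded, so this common value is the minimum. This proves (III).
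\end{proof}

The proof explains the form of the criterion. A population loses the efficient equilibrium one game at a time, and the first loss takes a share $1-x^*_\beta$ of mutants. It regains efficiency in all games at once. From $e_\hare$, this takes a share $x^*_{n\beta}$, as if the agents were $n$ times as risk-seeking.

Risk aversion acts differently. By Proposition~\ref{prop:odds}(II), a cheapest escape changes only one game, and such escapes may all lead toward $e_\stag$. The maximin equilibrium is selected nonetheless.

\begin{theorem}[Selection by risk-averse agents]\label{thm:averse}
Fix a classical stag hunt and $\beta<0$. There is $n_0(\beta)$ such that, for every $n\ge n_0(\beta)$ and all sufficiently large $N$, the state $e_\hare$ is uniquely stochastically stable under \texttt{RS-BRM}. If $c>d$, one can take $n_0(\beta)=O(|\beta|^{-1}\log|\beta|^{-1})$ as $\beta\uparrow0$.
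\end{theorem}

\begin{proof}
Write $\omega=\omega(\beta)$, and use Proposition~\ref{prop:odds}(II). It gives $\rho(\hare)=\omega$. Again, we only need to compare vertices.

Suppose first that $\omega^2\ge\chi_-$. Then $\omega>1$, and the first term attains the minimum at each $s\ne\hare$. So a chain of arrows leads from $s$ to $\hare$, and $\rho(s)\le1/\omega<\rho(\hare)$. By \eqref{eq:chain}, the conclusion holds for every $n$.

Now suppose that $\omega^2<\chi_-$. For $s\notin\{\stag,\hare\}$, the second term attains the minimum. A chain of arrows therefore leads from $s$ to $\stag$, and $r(s)\le\omega/(\chi_-+\omega)$. By \eqref{eq:chain},
\[
W^N(s)-W^N(\stag)\ge-\frac{N\omega}{\chi_-+\omega}-o(N).
\]
This also holds trivially for $s=\stag$. Let $\varepsilon_n=\Lcost(e_\stag,e_\hare)$. Lemmas~\ref{lem:basic}(I) and~\ref{lem:edges} give $W^N(\stag)-W^N(\hare)\ge N(r(\hare)-\varepsilon_n)-o(N)$. Adding the two bounds, we see that $e_\hare$ is uniquely stochastically stable for large $N$ provided that
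\begin{equation}\label{eq:gap}
\varepsilon_n<\frac{\omega}{1+\omega}-\frac{\omega}{\chi_-+\omega}.
\end{equation}
The right side is positive, does not depend on $n$, and is of order $|\beta|$ as $\beta\uparrow0$.

If $c>d$, apply Lemma~\ref{lem:tipping}(I) with $s^*=\hare$, $\gamma=d-b$, and $\delta=c-d$. It yields
\[
\varepsilon_n\le\frac{e^{-|\beta|(c-d)n}}{1-e^{-|\beta|(d-b)}},
\]
which gives \eqref{eq:gap} with the stated $n_0(\beta)$. If $c=d$, then $\varepsilon_n\to0$ by Lemma~\ref{lem:safe} in Appendix~\ref{app:aux}, which constructs a cheap indirect path.
\end{proof}

\begin{remark}[The scale of the transition]\label{rem:scale}
Suppose hare is risk-dominant, and define $\theta^\dagger>0$ by $x^*_{\theta^\dagger}=1-x^*_0$. The equation $x^*_\beta+x^*_{n\beta}=1$ has a unique solution $\beta^\dagger_n>0$. Monotonicity gives $n\beta^\dagger_n<\theta^\dagger$, so $\beta^\dagger_n\to0$. By continuity,
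\[
\lim_{n\to\infty}n\beta^\dagger_n=\theta^\dagger,\qquad\text{and likewise}\qquad \lim_{\beta\downarrow0}\beta h_\beta=\theta^\dagger.
\]
Suppose instead that stag is risk-dominant and $c>d$. Proposition~\ref{prop:weak} shows that at least order $1/|\beta|$ games are needed to select hare. The bound in Theorem~\ref{thm:averse} is therefore optimal up to the logarithm.
\end{remark}

\subsection{Numerical Illustration}

Consider the stag hunts
\[
M=\begin{pmatrix}4&0\\3&2\end{pmatrix},\qquad M'=\begin{pmatrix}4&0\\2&3\end{pmatrix},
\]
which appear as examples in \cite{MFZ} and \cite{MGZ}, respectively. Hare is risk-dominant in both.

For $M$, we have $\omega(\theta)=(1+e^\theta)e^{-3\theta}$. A single game selects stag when $\beta$ exceeds $\beta_1^\dagger\approx0.281$. For the composite game, the sufficient condition of \cite[Theorem~11]{MGZ} is $\beta>\log2$ for every $n$, whereas the true cutoff is asymptotic to $\theta^\dagger/n$ with $\theta^\dagger\approx0.571$. Take $\beta=0.05$. Then $x^*_\beta\approx0.638$, $x^*_{10\beta}\approx0.371$, and $x^*_{11\beta}\approx0.344$. A population with at most ten games thus plays hare in all of them. With eleven or more, it plays stag in all of them.

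For $M'$ and $\beta=0.05$, the same three thresholds are approximately $0.582$, $0.427$, and $0.411$. Hence, $h_\beta=10$. For every $n\ge11$, the selected equilibria are exactly those with at most ten hares.

\section{Extension: Heterogeneous Games and General Protocols}

Under \texttt{RS-BRM}, a single mistake can change an agent's action in all games. One might suspect that this causes the amplification. We now show that it does not: a mistake in $h$ games may have any cost that is subexponential in $h$. The components may also differ and have any number of actions.

\begin{theorem}[Selection in all but boundedly many games]\label{thm:general}
Suppose Assumptions~\ref{ass:cost} and~\ref{ass:margin} hold, and let $g=1-e^{-|\beta|\gamma}$. Let $H$ be the largest integer $h\ge1$ such that
\begin{equation}\label{eq:H}
\overline\kappa(h)\,e^{-|\beta|\delta h}\ge\frac{g^2}{3}\,\underline\kappa\Bigl(\frac{g}{2|\beta|}\Bigr),
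\end{equation}
with $H=0$ if there is none. Then $H$ is finite and does not depend on $n$. For all sufficiently large $N$, every stochastically stable state is a vertex $e_s$ with $\dist(s,s^*)\le H$.

Under \texttt{RS-BRM}, \texttt{RS-IM}, and \texttt{RS-logit}, with $\gamma$, $\delta$, and $L$ fixed, $H=O(|\beta|^{-1}\log|\beta|^{-1})$ as $\beta\to0$.
\end{theorem}

\begin{proof}
Finiteness follows from $\log\overline\kappa(h)=o(h)$. By Lemmas~\ref{lem:tipping}(II) and~\ref{lem:basic}(II),
\[
R^N(s^*)\ge\frac{Ng}{3}\,\underline\kappa\Bigl(\frac g{2|\beta|}\Bigr).
\]
Let $h=\dist(s,s^*)>H$. Move from $e_s$ to $e_{s^*}$ by switching agents to $s^*$ one at a time. In each component with $s_l=s^*_l$, all agents play $s^*_l$ throughout, so every best response does too. Each switch therefore costs at most $\overline\kappa(h)$. By Lemma~\ref{lem:tipping}(I),
\[
\Cost(e_s,e_{s^*})\le\Bigl(\frac{Ne^{-|\beta|\delta h}}{g}+1\Bigr)\overline\kappa(h).
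\]
Since \eqref{eq:H} fails at $h$, this is less than $R^N(s^*)$ for large $N$. Lemma~\ref{lem:basic}(I) gives $W^N(s^*)<W^N(s)$, and Lemma~\ref{lem:basic}(IV) excludes the states that are not vertices.

Finally, $g/|\beta|\to\gamma$ as $\beta\to0$. For the three protocols, the right side of \eqref{eq:H} is then of order $\beta^2$, while $\overline\kappa(h)=O(h)$. This gives the stated rate.
\end{proof}

For any $\beta>0$, the total payoff at a selected equilibrium is thus within $LH$ of the maximum, so the loss per game is $O(1/n)$. Exceptional games cannot be ruled out in general. By Theorem~\ref{thm:seeking}(III) and Remark~\ref{rem:scale}, their number can be of order $1/\beta$.

The risk-neutral benchmark is unchanged under the additional protocols. At $\beta=0$, both \texttt{RS-IM} and \texttt{RS-logit} factor across games, so each marginal of the state follows the usual one-game chain. Each $2\times2$ component then selects its risk-dominant equilibrium. Consequently, for identical stag hunts with $c>d$, all three protocols give the same limit as $n\to\infty$. The long-run fraction of games at stag tends to $1$ for every $\beta>0$ and to $0$ for every $\beta<0$, regardless of which action is risk-dominant.

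\section{Concluding Remarks}

We asked whether entropic risk-sensitive learning decides unrelated coordination games separately. It does so when $n|\beta|$ is small and a risk-dominant action exists. With many games, correlated mutants make the sign of $\beta$ decisive, even though the ERM is additive. For the design of learning agents, this suggests that joining tasks into one reward can replace a strong risk attitude with a weak one.

Some questions remain open. The first is risk-averse selection in stag hunts with $c<d$. There, mutants also hurt agents who play hare, and our argument does not apply. The second is the exact risk-averse cutoff, including whether the logarithm in Theorem~\ref{thm:averse} is needed. Finally, we let the noise vanish first and take $N$ large for each fixed $n$. We have not studied joint limits or convergence times.

\appendix

\section{Deferred Proofs}\label{app:deferred}

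\subsection{Proof of Lemma~\ref{lem:basic}}

\begin{proof}
(I) Take a minimal tree directed toward $K$. Delete the edge leaving $\{e_t\}$, whose weight is at least $R^N(t)$. Add the edge from $K$ to $\{e_t\}$. The result is a tree directed toward $\{e_t\}$.

(II) Every state with $x_t\ge1-\varepsilon$ has a zero-cost path to $e_t$, so it belongs to no other recurrent class. Leaving this set from $e_t$ requires more than $\varepsilon N$ switches away from $t$ at states of the set. Each costs at least $\underline\kappa(z)$.

(III) By continuity, $t$ is the unique best response in a neighborhood of $[x,x']$. Start at a state $x^N\to x$. For each $w\ne t$, switch $\min\{\lfloor N(x_w-x'_w)\rfloor,Nx^N_w\}$ agents from $w$ to $t$, and interleave these switches in proportion. The path stays within $o(1)$ of the segment and ends within $o(1)$ of $x'$. Its cost is zero for large $N$, so $\Lcost(x,x')=0$. If $t\in\BR(x)$, then \eqref{eq:segment} now gives $\Lcost((1-y)x+ye_t,e_t)=0$ for all $y\in(0,1]$. Let $y\downarrow0$ and use the Lipschitz property.

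(IV) Otherwise, along a subsequence there are classes $K^N$ that minimize $W^N$, are not vertices, and contain states converging to some $x$. Choose $t\in\BR(x)$. Part (III) gives $\Cost(K^N,e_t)=o(N)$. Since $t$ is a strict best response at $e_t$, part (II) bounds $R^N(t)$ below by a positive multiple of $N$. Part (I) then yields $W^N(t)<W^N(K^N)$ for large $N$, a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:edges}}

\begin{proof}
For $t\ne s$, the definition of $\rho(s)$ gives
\[
\operatorname{sgn}(\beta)\bigl(V_s(x)-V_t(x)\bigr)\ge|U(s,s)-U(t,s)|\Bigl(x_s-\frac{1-x_s}{\rho(s)}\Bigr).
\]
Hence, $s$ is the unique best response whenever $1-x_s<r(s)$. Counting switches as in Lemma~\ref{lem:basic}(II), we obtain $R^N(s)\ge\lceil Nr(s)\rceil$.

Let $(t,w)$ attain the minimum in \eqref{eq:rho}, and let $x=(1-r(s))e_s+r(s)e_w$. At $x$, action $s$ is a best response by continuity, and $t$ ties with it. Therefore, $\Lcost(x,e_t)=0$, while $\Lcost(e_s,x)\le r(s)$. It follows that
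\[
\lceil Nr(s)\rceil\le R^N(s)\le\Cost(e_s,e_t)\le Nr(s)+o(N).
\]
If $w=t$, switch agents directly from $s$ to $t$. By \eqref{eq:segment}, all switches after the first $\lceil Nr(s)\rceil$ are free, so the first two inequalities are equalities. In both cases, Lemma~\ref{lem:basic}(I) gives $\Phi^N(t)\le W^N(s)+\Cost(e_s,e_t)$, which proves the claims on $\Phi^N$. Summing along a chain gives \eqref{eq:chain}.
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}

The first two lemmas show that, for $\beta>0$, nothing is gained from an escape that changes games in both directions.

\begin{lemma}\label{lem:XY}
Let $a>d>c>b$. For $\theta>0$, define
\[
X(\theta)=\frac{e^{\theta a}-e^{\theta d}}{e^{\theta d}-e^{\theta c}},\qquad
Y(\theta)=\frac{e^{\theta c}-e^{\theta b}}{e^{\theta d}-e^{\theta c}}.
\]
Then $X$ is increasing. If $0<\beta\le\tau$ and $\omega(\beta)\omega(\tau)\le1$, then $X(\beta)\ge Y(\tau)$.
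\end{lemma}

\begin{proof}
Let $u=\theta(a-d)$, $v=1-e^{-\theta(c-b)}$, and $\zeta=\theta(d-c)$. Then
\[
X(\theta)=\frac{e^u-1}{1-e^{-\zeta}}\ge\frac u\zeta=\frac{a-d}{d-c},\qquad Y(\theta)=\frac v{e^\zeta-1}\le\frac v\zeta.
\]
As functions of $\theta$, the terms $e^u-1$ and $e^\zeta-1$ are convex, the terms $1-e^{-\zeta}$ and $v$ are concave, and all vanish at $0$. Hence, $X$ increases and $Y$ decreases.

Suppose $X(\beta)<Y(\tau)$. Since $\omega=(1+Y)/(1+X)$, the hypothesis forces $Y(\beta)<X(\tau)$. Thus,
\begin{equation}\label{eq:XY}
X(\beta)Y(\beta)<X(\tau)Y(\tau).
\end{equation}
For $0<\theta\le\tau$, we have $u/\zeta\le X(\beta)<Y(\tau)\le Y(\theta)\le v/\zeta$, so $u<v<1$. Differentiating gives
\begin{align*}
\theta\,(\log XY)'(\theta)
&=\Bigl(\frac u2+\frac u2\coth\frac u2\Bigr)-\frac{(1-v)\log(1-v)}{v}-\zeta\coth\frac\zeta2\\
&\le\Bigl(1+\frac u2+\frac{u^2}{12}\Bigr)+\Bigl(1-\frac v2-\frac{v^2}6\Bigr)-2<0.
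\end{align*}
Here we used $1\le z\coth z\le1+z^2/3$ and $-(1-v)\log(1-v)/v=1-\sum_{j\ge1}v^j/(j(j+1))$. So $XY$ decreases on $(0,\tau]$, which contradicts \eqref{eq:XY}.
\end{proof}

\begin{lemma}\label{lem:mixed}
For any stag hunt, $\beta>0$, and integers $p,q\ge1$, the ratios in \eqref{eq:rhopq} satisfy
\[
\chi_+^q\rho_{p,q}\ge\min\{\rho_{1,0},\ \chi_+^q\rho_{0,q}\}.
\]
\end{lemma}

\begin{proof}
Suppose first that $c\ge d$, so $\chi_+=C/D\ge1$. Then
\[
\rho_{p,q}=\frac{D^q(A^p-C^p)+C^p(D^q-B^q)}{C^q(D^p-B^p)+D^p(A^q-C^q)}\ge\min\{\chi_+^{-q}\rho_{p,0},\ \chi_+^{p}\rho_{0,q}\}.
\]
The claim follows from $\rho_{p,0}\ge\rho_{1,0}$.

Now suppose that $c<d$, so $\chi_+=1$. Let $\varrho=\min\{1/\omega(\beta),\omega(q\beta)\}$, and define $\tau\ge q\beta$ by $\omega(\tau)=\varrho$. We must show $f(q\beta)\ge0$, where
\[
f(\theta)=-\varrho D^pe^{\theta a}+A^pe^{\theta d}+\varrho B^pe^{\theta c}-C^pe^{\theta b}.
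\]
Since $\rho_{p,0}\ge\varrho$, we have $\varrho(D^p-B^p)\le A^p-C^p$, which says that $f(0)\ge0$. Substituting $\varrho e^{\tau a}=e^{\tau d}-e^{\tau b}+\varrho e^{\tau c}$ and using the same inequality, we obtain
\begin{align*}
f(\tau)&=(A^p-D^p)e^{\tau d}+(D^p-C^p)e^{\tau b}-\varrho(D^p-B^p)e^{\tau c}\\
&\ge(A^p-D^p)(e^{\tau d}-e^{\tau c})-(D^p-C^p)(e^{\tau c}-e^{\tau b})\\
&=(D^p-C^p)(e^{\tau d}-e^{\tau c})\bigl(X(p\beta)-Y(\tau)\bigr).
\end{align*}
As $\omega(\beta)\omega(\tau)\le1$, Lemma~\ref{lem:XY} gives $X(p\beta)\ge X(\beta)\ge Y(\tau)$. Hence, $f(\tau)\ge0$.

By Descartes' rule for exponential sums \cite{Jameson}, the number of real zeros of $f$, with multiplicity, is at most the number of sign changes in its coefficients ordered by exponent. This number is two. Also, $f(\theta)<0$ for large $|\theta|$. If $f(q\beta)<0$, then $0<q\beta<\tau$, and $f$ has at least two zeros on each side of $q\beta$, with multiplicity. This is impossible.
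\end{proof}

The last lemma treats a riskless hare action. A small group of mutants steers the population into several actions in turn. These actions overlap enough for each step to be cheap, but together they leave the share of stag in every game barely above $x^*_0$.

\begin{lemma}\label{lem:safe}
For a stag hunt with $c=d$ and fixed $\beta<0$, we have $\Lcost(e_\stag,e_\hare)\to0$ as $n\to\infty$ under \texttt{RS-BRM}.
\end{lemma}

\begin{proof}
Normalize $c=d=0$, so that $A=e^{\beta a}<1<B=e^{\beta b}$ and $x^*_0=-b/(a-b)$. Identify an action with the set $T\subseteq\{1,\dots,n\}$ of games in which it plays stag. Then
\[
\pi(T,T')=(a-b)\bigl(|T\cap T'|-x^*_0|T|\bigr).
\]
Fix $\varepsilon\in(0,1)$, and choose integers $J>k\ge2$ such that
\[
\frac{k-1}{J-1}>x^*_0\ge(1-\varepsilon)\frac kJ.
\]
Label the games by the $k$-element subsets of $\{1,\dots,J\}$, using each label equally often up to an error of one. Let $T_j$ be the set of games whose label contains $j$, and let $T_0=\{1,\dots,n\}$. Each game lies in exactly $k$ of $T_1,\dots,T_J$. For distinct $i,j\ge1$, we have $|T_j|/n\to k/J$ and $|T_i\cap T_j|/|T_j|\to(k-1)/(J-1)$. Hence, there is $\alpha>0$ such that, for large $n$,
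\begin{equation}\label{eq:overlap}
U(T_j,T_i)\le e^{-\alpha n},\qquad 1\le j\le J,\quad 0\le i\le J.
\end{equation}

For large $n$, we have $B\ge1+1/n$, and there is $z\in(0,1)$ with $zA+(1-z)B=1-1/n$. For $j\ge1$, let $\nu_j\in\Delta$ be the law of a random subset of $T_j$ that contains each element independently with probability $z$. Then
\[
V_T(\nu_j)=(1-1/n)^{|T\cap T_j|}B^{|T\setminus T_j|}.
\]
Thus, $V_{T_j}(\nu_j)\ge\frac14$, and $V_T(\nu_j)\ge(1+1/n)V_{T_j}(\nu_j)$ for $T\ne T_j$. Let $\varepsilon'=\varepsilon/J$, and let $y$ be any distribution on $\{T_0,\dots,T_J\}$. At $x=(1-\varepsilon')y+\varepsilon'\nu_j$, inequality \eqref{eq:overlap} gives, for large $n$,
\[
V_T(x)-V_{T_j}(x)\ge\frac{\varepsilon'}{4n}-e^{-\alpha n}>0,\qquad T\ne T_j.
\]
Therefore, $T_j$ is the unique best response at every such state.

Set $\nu_0=e_{T_0}$ and $y_j=(1-j/J)e_{T_0}+\frac1J\sum_{i=1}^je_{T_i}$. Starting from $e_\stag=e_{T_0}$, make the following two moves for $j=1,\dots,J$:
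\[
(1-\varepsilon')y_{j-1}+\varepsilon'\nu_{j-1}\ \longrightarrow\ (1-\varepsilon')y_{j-1}+\varepsilon'\nu_j\ \longrightarrow\ (1-\varepsilon')y_j+\varepsilon'\nu_j.
\]
The first move has $\Lcost\le\varepsilon'$. The second has $\Lcost=0$ by Lemma~\ref{lem:basic}(III). Finally, move to $x=(1-\varepsilon)y_J+\varepsilon e_\emptyset$, at cost at most $\varepsilon$.

At this state, the share of stag in each game is $(1-\varepsilon)k/J\le x^*_0$. Every action therefore has nonpositive expected payoff. Since $\beta<0$, Jensen's inequality gives $F_{\beta,T}(x)\le0=F_{\beta,\emptyset}(x)$ for all $T$. Hence, $\hare\in\BR(x)$ and $\Lcost(x,e_\hare)=0$. In total, $\Lcost(e_\stag,e_\hare)\le2\varepsilon$ for all large $n$.
\end{proof}

\end{document}
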